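# Asymptotic convexity of probability constraints and hyperbolicity of the safe set

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the constraint that $b+A\xi$ leaves a closed convex set $K$ with probability at most $\varepsilon$, when both $b$ and $A$ are decisions. For light-tailed elliptical vectors $\xi$ with a positive continuous generator, Gaussian vectors for instance, we prove a dichotomy. Suppose that the Hilbert geometry of $K$ is Gromov hyperbolic. Then, as $\varepsilon\to0$, the violation probability is at most $(1+o(1))\varepsilon$ on the convex hull of the feasible set. Moreover, every local minimizer of a convex cost is at least as good as every decision with violation probability at most $(1-o(1))\varepsilon$. For every other $K$ and every $\varepsilon<1/2$, convexification costs a factor of at least 2, and local minimizers have no such guarantee. Feasibility of systems of such constraints is then NP-hard to decide within any factor below 2. The first case contains all sets defined by one convex polynomial inequality. For a cone and small $\varepsilon$, the factor is at most the barrier parameter, and we compute its limit for polyhedral, second-order and semidefinite cones.

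**Keywords** Probability constraints · Elliptical distributions · Hilbert geometry · Gromov hyperbolicity · Stochastic optimization

**Mathematics Subject Classification** 90C15 · 90C26 · 52A20

## 1 Introduction

### 1.1 Optimization with probability constraints

Given a convex safe set $K\subset\mathbb R^k$ and a random vector $\xi\in\mathbb R^m$, consider the constraint

$$V(x):=\mathbb P[b+A\xi\notin K]\le\varepsilon,\qquad x=(b,A)\in\mathbb R^k\times\mathbb R^{k\times m}.\tag{1}$$

We write $M_\varepsilon$ for its feasible set and call $b$ the center of $x$. Linear, conic or matrix inequalities whose data are affine in the decision and in the noise lead to affine preimages of $M_\varepsilon$. The resulting optimization problems read

$$\min_{z\in Z}\ J(z)\quad\text{s.t.}\quad V(x_i(z))\le\varepsilon,\quad i=1,\dots,N,\tag{2}$$

with $J$ and $Z$ convex and the maps $x_i$ affine. Such problems are commonly solved by local methods [5], so one wants to know what a local solution is worth.

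### 1.2 Convexity of probability constraints

Constraint (1) is well understood in each variable separately. For fixed $A$ and log-concave $\xi$, it is convex in $b$ by Prékopa's theorem [18]. For fixed $b\in\operatorname{int}K$, the theorem of van Ackooij and Malick [22] gives convexity in $A$ for many elliptical laws once $\varepsilon$ is small. In the Gaussian case, $1-\varepsilon\ge\Phi(\sqrt{m+1})$ suffices, where $\Phi$ is the standard normal distribution function. Both applications in [22] have a fixed center. When the center moves, the ray function used there is in general only quasi-concave, and the argument does not apply.

Joint convexity in $(b,A)$ is known for half-spaces [9, 12] and, under Gaussian noise, for slabs [14]. Other results on eventual convexity rely on separability, independence, copulas or generalized concavity of the data [10, 13, 23]. A second line of work approximates a given problem in the limit $\varepsilon\to0$ [2, 6, 7, 20]. For light tails, the limiting programs come from logarithmic asymptotics, which do not detect a constant factor in $V$. NP-hardness is known for finitely supported laws that are part of the input [15].

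We ask for which sets $K$ the constraint becomes convex at the precision of $V$ itself, uniformly over all instances of (2). We measure the lack of convexity by

$$\Delta(\varepsilon):=\sup\{V(x)/\varepsilon:\ x\in\operatorname{Co}M_\varepsilon\},$$

where $\operatorname{Co}$ is the convex hull. Under the assumptions of Section 1.3, and for light-tailed $\xi$, the answer is as follows.

(i) If the Hilbert geometry of $K$ is Gromov hyperbolic, then $\Delta(\varepsilon)\to1$. Local minimizers of (2) are then global up to a relative change $o(1)$ of $\varepsilon$ (Theorem 4.1). For Gaussian noise the relative error is at most $C(\min(k,m)/\Phi^{-1}(1-\varepsilon)^2)^a$, provided this is below 1. Here $C,a>0$ depend only on the hyperbolicity constant.

(ii) Otherwise $\Delta(\varepsilon)\ge2$ for every $\varepsilon<1/2$. Local minimizers can be beaten by decisions with arbitrarily small violation probability, and approximate feasibility in (2) is NP-hard (Theorem 4.2).

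(iii) For small $\varepsilon$ one always has $\Delta(\varepsilon)\le k+1$, and for a pointed cone $\Delta(\varepsilon)$ is at most the barrier parameter (Theorem 4.3).

Statement (i) does not assert exact convexity. Its constants come from a compactness argument and are not explicit.

Two earlier ideas are essential. The first is to combine the spherical-radial decomposition with concavity of the radial law, as in [22]. The second is Benoist's description of hyperbolic convex sets through their projective limits [1]; see also [11]. Sections 3.1 and 3.2 adapt Benoist's ideas, with proofs, because we need unbounded sets and uniform constants. The link between the two is Theorem 3.1, a rigidity property of inscribed ellipsoids.

Section 2 collects the probabilistic tools and Section 3 the geometric ones. Section 4 contains the main results, and Section 5 applies them to polynomial and conic constraints.

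### 1.3 Preliminaries: notation and basic assumptions

Throughout, $k,m\ge2$, $\varepsilon\in(0,\frac12)$, and $K\ne\mathbb R^k$ is closed and convex with nonempty interior. The vector $\xi$ is elliptical. Its location and scale can be absorbed in $(b,A)$, so we take its density to be $\theta(\|z\|^2)$. We assume that the generator $\theta$ is positive and continuous on $(0,\infty)$.

Thus $\xi=\mathcal R\zeta$, where $\zeta$ has the uniform law $\mu_\zeta$ on $\mathbb S^{m-1}$. The independent radius $\mathcal R$ has a density $f_{\mathcal R}(s)$ proportional to $s^{m-1}\theta(s^2)$. Put $\Psi(s)=\mathbb P[\xi_1>s]$ and define $r_\varepsilon>0$ by $\Psi(r_\varepsilon)=\varepsilon$. For $\nu\ge1$ we use the condition

$$s\mapsto s^{\nu+1}f_{\mathcal R}(s)\ \text{ is nonincreasing on }[r_\varepsilon,\infty).\tag{$R_\nu$}$$

This is $(-\nu)$-revealed-concavity in the sense of [22], with threshold radius at most $r_\varepsilon$. We call $\xi$ *light-tailed* if, for each $\nu$, condition $(R_\nu)$ holds for all small $\varepsilon$. A standard Gaussian vector satisfies $(R_\nu)$ when $r_\varepsilon^2\ge m+\nu$.

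The closed unit ball of $\mathbb R^m$ is $\mathbb B$. For a convex set $P$, let $P^+$ be the cone of affine functions that are nonnegative on $P$. For $b\in\operatorname{int}K$, the set

$$S_b:=\{\ell\in K^+:\ell(b)=1\}$$

is a compact convex base of $K^+$ containing the constant function 1.

## 2 Elliptical random vectors and violation probabilities

We first express $V$ through supporting functions of $K$. We then describe the configuration that creates nonconvexity.

### 2.1 Reformulation of the violation probability

Fix $\varepsilon$ and write $r=r_\varepsilon$. To $x=(b,A)$ we attach the affine map $X(u)=b+rAu$. In the same way $\bar X$ corresponds to $\bar x=(\bar b,\bar A)$, and $X_j$ to $x_j=(b_j,A_j)$. Put

$$G(s)=\mathbb P[\mathcal R>r/s]\ \ (s>0),\qquad G(s)=0\ \ (s\le0).$$

The function $G$ is continuous and nondecreasing, and $\int G(v_1)\,d\mu_\zeta(v)=\varepsilon$.

**Lemma 2.1 (Ray formula)** *If $V(x)\le\varepsilon$, then $X(\mathbb B)\subset K$. For any $x$ with $b\in\operatorname{int}K$,*

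$$V(x)=\int G(\kappa(x,v))\,d\mu_\zeta(v),\qquad \kappa(x,v):=\max_{\ell\in S_b}\big(1-\ell(X(v))\big)\ge0,\tag{3}$$

*and $V$ is continuous at $x$.*

*Proof* If $V(x)\le\varepsilon$ and $\ell\in K^+$, then $\mathbb P[\ell(b+A\xi)<0]\le\varepsilon$. This means $\ell(b)\ge r\|A^{\mathsf T}\nabla\ell\|$, that is, $\ell\ge0$ on $X(\mathbb B)$.

For $t\ge0$, the point $b+tAv$ lies in $K$ exactly when $t\kappa(x,v)\le r$. This gives (3), which is a form of [22, Theorem 2.1]. Finally, $\kappa$ is continuous where the center is interior, so dominated convergence applies. □

**Lemma 2.2 (Growth of $G$)** *Under $(R_\nu)$, the function $G$ is convex on $(-\infty,1]$, and*

$$G(cs)\le c^\nu G(s),\qquad sG'(s)\ge\nu G(s)\qquad(0<c,s\le1).\tag{4}$$

*For each $q\ge1$ there is $\eta_0>0$, depending only on $q$, such that if $\eta:=\sqrt{m/\nu}\le\eta_0$, then*

$$G'(s)\le\eta\,\varepsilon\,s^q\qquad(0<s\le1-\eta).\tag{5}$$

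*Proof* We have $G'(s)=rs^{-2}f_{\mathcal R}(r/s)$. So $(R_\nu)$ says that $G'(s)/s^{\nu-1}$ is nondecreasing on $(0,1]$. Convexity follows, and integration gives (4).

The sphere can be covered by $(3/\sqrt\eta)^m$ caps congruent to $\{v_1\ge1-\eta/2\}$. Since $\int G(v_1)\,d\mu_\zeta=\varepsilon$, we get $G(1-\eta/2)\le(9/\eta)^{m/2}\varepsilon$. With $s_0=1-3\eta/4$, convexity yields

$$G'(s_0)\le(4/\eta)\,G(1-\eta/2)\le(9/\eta)^m\varepsilon.$$

For small $\eta$ and $s\le1-\eta$, we have $s/s_0\le\min(2s,e^{-\eta/4})$ and $\nu-1-q\ge\nu/2$. Hence

$$G'(s)\le(s/s_0)^{\nu-1}G'(s_0)\le(2s)^q\big(9\eta^{-1}e^{-1/(8\eta)}\big)^m\varepsilon.$$

This implies (5) when $\eta$ is small in terms of $q$. □

**Lemma 2.3 (Two reductions)**

(i) *The function $V$ is lower semicontinuous. For $y\in\operatorname{int}K$ and $t\in(0,1)$, put $x^t=(1-t)x+t(y,0)$. Then $V(x^t)\le V(x)$, and $V(x^t)\to V(x)$ as $t\to0$.*

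(ii) *If $\xi$ is Gaussian, $V(b,A)<\frac12$ and $\Pi$ is an orthogonal projection, then $V(b,A\Pi)\le V(b,A)$.*

*Proof* Lower semicontinuity follows from Fatou's lemma, and $V(x^t)\le V(x)$ from convexity of $K$. Together they give (i).

For (ii), put $u(z)=\mathbb P[b+A\Pi\xi+Az\in K]$ for $z\in\ker\Pi$. Averaging over $z=(I-\Pi)\xi$ shows that some $z$ satisfies $u(z)+u(-z)\ge2(1-V(b,A))>1$. The numbers $h_\pm=\Phi^{-1}(u(\pm z))$ then have a positive, possibly infinite, mean $h$.

Ehrhard's inequality [8] states that $\Phi^{-1}$ of the Gaussian measure is concave along Minkowski combinations of convex sets. It gives $u(0)\ge\Phi(h)$. Since $h>0$, we have $2\Phi(h)\ge\Phi(h_+)+\Phi(h_-)$, which proves (ii). □

Part (i) allows us to assume that feasible decisions have interior centers.

### 2.2 Case of a corner

**Definition 2.1 (Corners)** A *$\delta$-corner of order $n$* of a convex set $P$ consists of $y_0,\dots,y_n\in P$ and $\ell_1,\dots,\ell_n\in P^+$ such that

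$$|\ell_i(y_j)-1_{i=j}|\le\delta\qquad(1\le i\le n,\ 0\le j\le n).$$

The order is 2 unless stated otherwise.

A $\delta$-corner of an affine image of $P$ lifts to one of $P$. Given a corner, put $T(t)=y_0+\sqrt\delta\sum_jt_j(y_j-y_0)$ for $t\in\mathbb R^n$. Convexity and the bound $\ell_i(T(t))\le\sqrt\delta(\sqrt\delta+t_i+2\delta\|t\|_1)$ give

$$\begin{aligned}T(t)&\in P&&\text{if }t\ge0\text{ and }\sqrt\delta\|t\|_1\le1,\\ T(t)&\notin P&&\text{if }\min_it_i<-\sqrt\delta-2\delta\|t\|_1.\end{aligned}\tag{6}$$

**Proposition 2.1 (Violations add up at a corner)** *Suppose that $K$ has $\delta$-corners of order $n$ for every $\delta>0$. Let $e_1,\dots,e_n$ be unit vectors, $\varepsilon_1,\dots,\varepsilon_n\in(0,\frac12)$, $\lambda_0>0$, and*

$$\pi<\mathbb P[\,e_i^{\mathsf T}\xi>r_{\varepsilon_i}\text{ for some }i\,].$$

*Then there are $x_1,\dots,x_n$ with $V(x_j)<\varepsilon_j$, such that $V(\sum_j\lambda_jx_j)>\pi$ for every convex combination with all $\lambda_j\ge\lambda_0$.*

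*Proof* Choose $\rho_i>r_{\varepsilon_i}$ so that the event $E=\bigcup_i\{e_i^{\mathsf T}\xi>\rho_i\}$ still has probability above $\pi$. Take a $\delta$-corner and define $x_j$ by

$$b_j+A_j\xi=y_0+\sqrt\delta\,(\rho_j-e_j^{\mathsf T}\xi)(y_j-y_0).$$

By (6), $\limsup_{\delta\to0}V(x_j)\le\Psi(\rho_j)<\varepsilon_j$.

The convex combination produces $T(t)$ with $t_j=\lambda_j(\rho_j-e_j^{\mathsf T}\xi)$. For each outcome in $E$, (6) shows that this point is outside $K$ for small $\delta$, simultaneously for all admissible $\lambda$. Fatou's lemma completes the proof. □

## 3 Geometric properties of $K$

We show that corners are the only obstruction to hyperbolicity. Their absence then yields estimates on the ellipsoids inscribed in $K$.

### 3.1 Hilbert geometry and corners

The Hilbert distance on $\operatorname{int}K$ is

$$d(y,y')=\frac12\log\sup_{\ell,\ell'\in K^+\setminus\{0\}}\frac{\ell(y)\,\ell'(y')}{\ell(y')\,\ell'(y)}.$$

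If $K$ contains lines, it is a metric on the quotient by their directions. Segments are geodesics.

**Definition 3.1 (Hyperbolic sets)** The set $K$ is *$H$-hyperbolic* if, in every straight triangle with vertices in $\operatorname{int}K$, each point of a side is within distance $H$ of the union of the other two sides. It is *hyperbolic* if this holds for some finite $H$.

This is the thin-triangle form of Gromov hyperbolicity [4].

**Proposition 3.1 (Hyperbolicity through corners)**

(i) *An $H$-hyperbolic set has no $\delta$-corner with $\delta<e^{-2H}/8$.*

(ii) *A set that is not hyperbolic has $\delta$-corners for every $\delta>0$.*

(iii) *If $K$ has no $\delta$-corner, where $\delta\le1$, then no $S_b$ has a $(\delta/8)^2$-corner.*

*Proof* (i) Moving the points of a $\delta$-corner slightly gives a $2\delta$-corner with interior points. At $u=(y_1+y_2)/2$ we have $\ell_2(u)\ge1/4$, whereas $\ell_2\le2\delta$ on $[y_0,y_1]$. Taking $\ell=\ell_2$ and $\ell'=1$ shows that $u$ is at distance at least $\frac12\log\frac1{8\delta}>H$ from this side. The same holds for $[y_0,y_2]$.

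For the other parts, call *$\delta$-frame* of $P$ a family of three points $p_j\in P$, three weights $w_j>0$ and three functions $f_i\in P^+$ with $|w_jf_i(p_j)-1_{i=j}|\le\delta$.

For $\delta\le1$, a $\delta^2$-corner gives a $\delta$-frame: take $p=(y_1,y_2,y_0)$, $w=(1,1,1/\delta)$ and $f=(\ell_1,\ell_2,\delta)$. Conversely, a $\delta$-frame gives a $4\delta$-corner. Indeed, after relabelling and rescaling, $w_1,w_2\le w_3=1$, and we take

$$y_0=p_3,\qquad y_j=\frac{p_3+w_jp_j}{1+w_j},\qquad\ell_j=(1+w_j)f_j\qquad(j=1,2).$$

(ii) Let $H$ be large, and let $u\in[p_1,p_2]$ be at distance more than $H$ from $[p_1,p_3]\cup[p_2,p_3]$. Write $u=w_1p_1+w_2p_2$ as a convex combination. Choose $w_3$ so that $\max_{f\in S_u}w_3f(p_3)=1$, and let $f_3$ attain the maximum. Every $f\in S_u$ satisfies $w_1f(p_1)+w_2f(p_2)=1$, so $w_jf(p_j)\le1$ for all $j$.

Consider $w_2f(p_2)+w_3f(p_3)$ as a function of $f\in S_u$. Its maximum is at most 2. The ratio of its maximum to its minimum is $e^{2d(u,p)}$ for a point $p\in[p_2,p_3]$. So its value at some $f_1\in S_u$ is at most $\delta^2:=2e^{-2H}$, and then $w_1f_1(p_1)\ge1-\delta^2$. Define $f_2$ symmetrically. Replacing $w_3$ by $w_3/\delta$ and $f_3$ by $\delta f_3$ gives a $\delta$-frame, with $\delta$ arbitrarily small.

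(iii) A $(\delta/8)^2$-corner of $S_b$ gives a $\delta/8$-frame of $S_b$. By the bipolar theorem, every nonnegative affine function on $S_b$ is a limit of functions $\ell\mapsto w\ell(y)$ with $w>0$ and $y\in K$. Exchanging points and functions therefore gives a $\delta/4$-frame of $K$, hence a $\delta$-corner. □

### 3.2 Hölder estimates

Limits of sets are taken in the Painlevé–Kuratowski sense. A sequence of convex sets meeting a fixed bounded set has a subsequence converging to a closed convex set [19, Chapter 4].

**Lemma 3.1 (Limits have no flat side)** *Fix $\delta>0$, and let convex sets $P_n\subset\mathbb R^2$ without $\delta$-corners converge to $P$. If $P$ has nonempty interior and contains no line, then its boundary contains no nontrivial segment.*

*Proof* Suppose that it does. Since $P$ contains no line, the maximal such segment has an endpoint. In suitable coordinates, $P\subset\{s_2\ge0\}$, $P$ contains $(0,0)$ and $(1,0)$, and it contains no $(s_1,0)$ with $s_1<0$.

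Separating $(-\delta/2,0)$ from $P$ gives $\ell_1=s_1+cs_2+c'\in P^+$ with $0\le c'<\delta/2$. Take $z\in P$ with $z_2>0$. For small $t>0$, the points $(0,0),(1,0),tz$ and the functions $\ell_1$ and $\ell_2=s_2/(tz_2)$ form a $\delta/2$-corner of $P$.

As $P$ contains no line, some affine function is positive on $P$ and has bounded sublevel sets in $P$. Adding a small multiple of it to each $\ell_i$ gives a $3\delta/4$-corner whose functions have these two properties.

Any such function $h$ is nonnegative on $P_n$ for large $n$. Otherwise take, along a subsequence, $z_n\in P_n$ with $h(z_n)<0$, and $p_n\in P_n$ converging to $p\in P$. A cluster point of $(z_n)$ would contradict positivity. So the segments $[p_n,z_n]$ accumulate on a ray of $P$ on which $h\le h(p)$, which contradicts boundedness.

Approximating the three points now gives a $\delta$-corner of $P_n$, a contradiction. □

**Lemma 3.2 (Oscillation on caps)** *For each $\delta>0$ there are $C\ge1$ and $\beta\in(0,\frac12]$ with the following property. Let $P$ be a convex set without $\delta$-corners, $f,g\in P^+$, and $y_0,y,y'\in P$. If $g(y_0)>0$ and $g(y),g(y')\le t\,g(y_0)$ with $0<t\le\frac12$, then*

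$$|f(y)-f(y')|\le Ct^\beta\big(f(y_0)+f(y')\big).\tag{7}$$

*Proof* Normalize $g(y_0)=1$. Put $F=f(y_0)+f(y')$ and, for $t\le h\le1$,

$$W(h)=\sup\{|f(z)-f(y')|:z\in P,\ g(z)\le h\}.$$

We claim first that $W(1)\le C_0F$, with $C_0\ge1$ depending only on $\delta$. Otherwise there is a sequence of such data, with points $z$ satisfying $g(z)\le1$ and $f(z)>nF$. The images of $P$ under $(f/f(z),g)$ lie in the quadrant. A limit of these images contains $(0,1)$, a point $(0,s)$ with $s\le\frac12$, and a point with first coordinate 1. This contradicts Lemma 3.1.

We claim next that there is $\Lambda\ge4$, depending only on $\delta$, such that $W(h/\Lambda)\le W(h)/2$ whenever $\Lambda t\le h\le1$. Otherwise take counterexamples with $\Lambda\to\infty$, and a limit of the images of $P$ under

$$\big((f-f(y'))/W(h),\ g/h\big).$$

This limit lies in $\{s_2\ge0\}$ and satisfies $|s_1|\le1$ where $s_2<1$, so it contains no line. It contains $(0,0)$ and a point $(s,0)$ with $|s|\ge\frac12$. It also contains a point of height 1, coming from the segments $[y',y_0]$. This again contradicts Lemma 3.1.

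Iterating the second claim gives $W(t)\le2t^\beta W(1)$ with $\beta=\log2/\log\Lambda$. □

Let $K$ be $H$-hyperbolic. By Proposition 3.1, inequality (7) holds for $K$ and for every $S_b$, with constants $C,\beta$ depending only on $H$. On $S_b$, take for $f$ and $g$ the evaluations at $y,z\in K$, and for $y_0$ the constant function 1. We obtain, for $\ell,\ell'\in S_b$,

$$\ell(z),\ell'(z)\le t\le\tfrac12\quad\Longrightarrow\quad|\ell(y)-\ell'(y)|\le Ct^\beta(1+\ell'(y)).\tag{8}$$

### 3.3 Rigidity of inscribed ellipsoids

Suppose that two ellipsoids in $K$ nearly touch the same two supporting hyperplanes, at corresponding points. The next theorem says that the ratio of the depths of their centers is nearly the same for both hyperplanes. It allows the ellipsoids to be degenerate and of very different sizes.

**Theorem 3.1 (Comparison of depths)** *Let $K$ be $H$-hyperbolic. Let $X,\bar X:\mathbb B\to K$ be affine, with $b=X(0)$ and $\bar b=\bar X(0)$ in $\operatorname{int}K$. Let $v,v'$ be unit vectors and $\ell,\ell'\in S_b$, and put $\omega=\ell(\bar b)$ and $\omega'=\ell'(\bar b)$. The following hold with a constant $C_1$ depending only on $H$.*

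(i) *If $\tau>0$, $\ell(X(v)),\ell'(X(v'))\le\tau$ and $\ell(\bar X(v)),\ell'(\bar X(v'))\le\tau\omega$, then*

$$\omega'\ge(1-C_1\tau^{\beta^2/2})\,\omega.$$

(ii) *If $\ell'(X(v'))\le\frac14$ and $\ell(\bar X(v))=(1-\bar\kappa)\omega$ with $0<\bar\kappa\le1$, then $\bar\kappa^{1/\beta}\omega\le C_1\omega'$.*

*Proof* All implied constants depend only on $H$. We use repeatedly that a nonnegative affine function on $\mathbb B$ is at most twice its value at 0.

(i) We may assume that $\tau$ is small and that $\varrho:=\omega'/\omega\le1$. We first pass to two ellipsoids of comparable size,

$$U_s=\frac{\omega X+s\bar X}{\omega+s},\qquad s=1,2.$$

They satisfy

$$\ell(U_s(0))=\frac{\omega(1+s)}{\omega+s},\qquad\ell'(U_s(0))=\frac{\omega(1+s\varrho)}{\omega+s},$$

as well as $\ell(U_s(v))\le\tau\ell(U_s(0))$ and $\ell'(U_s(v'))\le3\tau\ell'(U_s(0))$.

Let $f,f'$ be the multiples of $\ell,\ell'$ that equal 1 at $U_1(0)$. With $c=(\omega+1)/(\omega+2)\in[\frac12,1]$, we have

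$$w:=f(U_2(0))=\frac{3c}2,\qquad w':=f'(U_2(0))=c\,\frac{1+2\varrho}{1+\varrho}.$$

Both numbers lie in $[\frac12,\frac32]$, and $w-w'\ge(1-\varrho)/8$. It therefore suffices to prove $|w-w'|=O(\tau^{\beta^2/2})$.

Suppose that $u\mapsto1-n^{\mathsf T}u$ is nonnegative on $\mathbb B$ and at most $3\tau$ at a unit vector $e$. Then $\|n\|\le1$ and $n^{\mathsf T}e\ge1-3\tau$, so $\|n-e\|^2\le6\tau$. With $D=1-v^{\mathsf T}v'$, this gives, up to errors $O(\sqrt\tau)$,

$$f(U_1(v'))\approx D,\quad f(U_2(v'))\approx wD,\quad f'(U_1(v))\approx D,\quad f'(U_2(v))\approx w'D.$$

Apply (7) with $g=f'$, $y_0=U_1(0)$, $y=U_2(v')$, $y'=U_1(v')$ and $t=5\tau$. It yields $|w-1|D=O(\tau^\beta)$. Exchanging the roles of $(f,v)$ and $(f',v')$ yields $|w'-1|D=O(\tau^\beta)$. This settles the case $D\ge\tau^{\beta/2}$.

If $D<\tau^{\beta/2}$, both $f$ and $f'$ are $O(\tau^{\beta/2})$ at $z=U_1(v)$. Since $f,f'\in S_{U_1(0)}$, inequality (8) with $y=U_2(0)$ gives $|w-w'|=O(\tau^{\beta^2/2})$.

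(ii) Put $s=1/(4+4\omega')$ and $y=(1-s)X(v')+s\bar b$, so that $\ell'(y)\le\frac12$. Apply (7) with $f=\ell$, $g=\ell'$, $y_0=b$, $y'=X(v')$ and $t=\frac12$. It gives $s\omega\le\ell(y)=O(1)$. Thus $\omega\le C_2(1+\omega')$ for some $C_2\ge1$, which settles the case $\omega'\ge1$.

If $\omega'<1$, put $s'=\omega/(2C_2)\le1$ and $y_0=(1-s')\bar b+s'b$. Then $\ell(y_0)\le2\omega$ and $\ell'(y_0)\ge s'$. At $y=\bar X(v)$ and $y'=\bar b$ we have $\ell'\le2\omega'\le t\ell'(y_0)$, where $t=4C_2\omega'/\omega$. If $t>\frac12$, the claim is immediate. Otherwise (7) gives $\bar\kappa\omega\le3Ct^\beta\omega$, and the claim follows. □

## 4 Asymptotic convexity of probability constraints

We treat hyperbolic sets first, then all other sets. We finish with a bound that holds for every $K$.

**Theorem 4.1 (Hyperbolic safe sets)** *For each $H$ there are $C,a>0$ with the following property. Let $K$ be $H$-hyperbolic, let $(R_\nu)$ hold, and suppose that*

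$$\gamma:=C\,(m/\nu)^a<1.$$

(a) *If $V(x)=\varepsilon$, then $V$ is differentiable at $x$ and*

$$\langle\nabla V(x),\bar x-x\rangle\le0\qquad\text{for all }\bar x\in M_{(1-\gamma)\varepsilon}.$$

*The inequality is strict when $\bar b\in\operatorname{int}K$.*

(b) $\operatorname{Co}M_{(1-\gamma)\varepsilon}\subset M_\varepsilon$.

(c) *Every local minimizer $z^*$ of (2) satisfies $J(z^*)\le J(z)$ for all $z\in Z$ with $\max_iV(x_i(z))\le(1-\gamma)\varepsilon$.*

*Proof* Put $\eta=\sqrt{m/\nu}$, $\tau=\sqrt\eta$, $\sigma=C_1\tau^{\beta^2/2}$ and $a=\beta^2/8$, so that $\gamma=C\tau^{\beta^2/2}$. We take $C>3C_1+3$, and so large that $\gamma<1$ forces $\tau,\sigma\le\frac12$ and (5) with $q=1/\beta$.

*Step 1: if $0<V(x)\le\varepsilon$, then $b\in\operatorname{int}K$.* By Lemma 2.1, $X(\mathbb B)\subset K$. If $b$ were a boundary point, a nonzero $g\in K^+$ would vanish at $b$, hence on $X(\mathbb B)$. Letting $t\to0$ in (7), every $f\in K^+$ would be constant on $X(\mathbb B)$, hence on $X(\mathbb R^m)$. Then $V(x)=0$.

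*Step 2: the gradient.* Let $V(x)=\varepsilon$ and write $\kappa(v)=\kappa(x,v)\in[0,1]$. If $\kappa(v)>0$, every maximizer in (3) vanishes at $X(v/\kappa(v))\in K$. Letting $t\to0$ in (8) shows that there is only one, which we call $\ell_v$.

For $x'=(b',A')$ near $x$,

$$\kappa(x',v)=\max_{\ell\in S_b}\Big(1-\frac{\ell(b'+rA'v)}{\ell(b')}\Big).$$

This is a maximum of smooth functions over a compact set. It is Lipschitz in $x'$, uniformly in $v$, and differentiable at $x$ when the maximizer is unique. Moreover $G$ is $C^1$ with $G'(0)=0$, since $\nu>1$. By dominated convergence $V$ is differentiable at $x$, and directions with $\kappa(v)=0$ do not contribute.

Let $\bar x\in M_{(1-\gamma)\varepsilon}$. By Lemma 2.3(i), it suffices to prove (a) when $\bar b$ is interior. For $\kappa(v)>0$ put

$$\omega(v)=\ell_v(\bar b),\qquad\bar\kappa(v)=1-\frac{\ell_v(\bar X(v))}{\omega(v)}\le\kappa(\bar x,v)\le1.$$

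Differentiation gives the following formula, of the type established in [21]:

$$\langle\nabla V(x),\bar x-x\rangle=\int I\,d\mu_\zeta,\qquad I=G'(\kappa)\,\omega\,(\bar\kappa-\kappa),$$

with $I=0$ where $\kappa=0$.

*Step 3: replacing $\omega$ by a constant.* Integrating (5) shows that $G\le\eta\varepsilon$ on $[0,1-\eta]$. Since $V(x)=\varepsilon$, the set $\Gamma=\{v:\kappa(v)\ge1-\eta\}$ is nonempty. Define

$$\Omega=\inf_{v'\in\Gamma}\Big(\omega(v')+\frac{\ell_{v'}(\bar X(v'))}\tau\Big)\ \ge\ \min_{\ell\in S_b}\ell(\bar b)>0.$$

We claim that for every $v$,

$$I(v)\le\Omega\Big[(1+2\sigma)G(\kappa(\bar x,v))-(1-2\tau)G(\kappa(v))+(C_1+1)\eta\varepsilon\Big].\tag{9}$$

Case 1: $v\in\Gamma$ and $\bar\kappa\ge1-2\eta$. Taking $v'=v$ gives $\Omega\le(1+2\tau)\omega$. For the reverse bound, let $v'\in\Gamma$. Either $\ell_{v'}(\bar X(v'))/\tau>\omega$, or Theorem 3.1(i) applies, because $2\eta\le\tau$. In both cases the quantity in the infimum is at least $(1-\sigma)\omega$. Therefore

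$$(1-2\tau)\Omega\le\omega\le(1+2\sigma)\Omega.$$

Convexity of $G$ gives $I\le\omega(G(\bar\kappa)-G(\kappa))$, and (9) follows.

Case 2: $v\in\Gamma$ and $h:=1-\bar\kappa>2\eta$. Here $\kappa-\bar\kappa\ge h/2$ and $\omega\ge\Omega/(1+h/\tau)$. The function $h/(1+h/\tau)$ is increasing. Using (4) and $\nu\eta\ge1$, we get

$$I\le-\Omega\,G'(\kappa)\frac\eta{1+2\tau}\le-\Omega(1-2\tau)G(\kappa).$$

Case 3: $v\notin\Gamma$. Since $G(\kappa)\le\eta\varepsilon$, it suffices to show $I\le C_1\eta\varepsilon\Omega$. This is clear unless $0<\kappa<\bar\kappa$. In that case (5) gives $I\le\eta\varepsilon\,\bar\kappa^{1/\beta}\omega$. By Theorem 3.1(ii), $\bar\kappa^{1/\beta}\omega\le C_1\omega(v')$ for every $v'\in\Gamma$, so $\bar\kappa^{1/\beta}\omega\le C_1\Omega$.

This proves (9). Integrating it and using (3), we obtain

$$\langle\nabla V(x),\bar x-x\rangle\le\Omega\varepsilon\big[-\gamma+2\sigma+2\tau+(C_1+1)\eta\big]<0,$$

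which is (a).

*Step 4: the convex hull.* Suppose that a convex combination $x=\sum_j\lambda_jx_j$ of points of $M_{(1-\gamma)\varepsilon}$ has $V(x)>\varepsilon$. By Lemma 2.3(i), we may take all centers interior. Multiply all $A_j$ by a common $s\in[0,1]$. By (3), no $V(x_j)$ increases, while $V(x)$ depends continuously on $s$ and vanishes at $s=0$. We may thus assume $V(x)=\varepsilon$. Now (a) gives the contradiction

$$0=\sum_j\lambda_j\langle\nabla V(x),x_j-x\rangle<0.$$

*Step 5: local minimizers.* Let $x\in M_\varepsilon$ and $\bar x\in M_{(1-\gamma)\varepsilon}$. We check that $(1-t)x+t\bar x\in M_\varepsilon$ for small $t>0$. If $V(x)$ or $V(\bar x)$ vanishes, this follows from convexity of $K$. Otherwise both centers are interior by Step 1. We then use continuity if $V(x)<\varepsilon$, and (a) if $V(x)=\varepsilon$.

Hence, for $z$ as in (c), an initial piece of the segment from $z^*$ to $z$ is feasible for (2). Local minimality and convexity of $J$ give $J(z^*)\le J(z)$. □

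Part (a) also says that the tangent cuts of the constraint at level $\varepsilon$ are valid for all of $M_{(1-\gamma)\varepsilon}$.

**Corollary 4.1 (Gaussian noise)** *If $\xi$ is standard Gaussian and $K$ is $H$-hyperbolic, then (a)–(c) hold whenever*

$$\gamma:=C\big(\min(k,m)/r_\varepsilon^2\big)^a<1,$$

*where $C,a>0$ depend only on $H$.*

*Proof* Put $m'=\min(k,m)$ and let $V(x)=\varepsilon$. Steps 1 and 2 still apply, because $G'(0)=0$ in every dimension. Choose an orthogonal projection $\Pi$ of rank $m'$ with $A\Pi=A$.

The map $(b',A')\mapsto(b',A'(2\Pi-I))$ preserves $V$ and fixes $x$. So replacing $\bar A$ by $\bar A\Pi$ leaves $\langle\nabla V(x),\bar x-x\rangle$ unchanged. By Lemma 2.3(ii), it does not increase $V(\bar x)$.

We can therefore apply Theorem 4.1(a) in dimension $m'$ with $\nu=r_\varepsilon^2-m'$. After enlarging $C$, the condition $\gamma<1$ ensures $\nu\ge r_\varepsilon^2/2$. Steps 4 and 5 are unchanged. □

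**Theorem 4.2 (All other safe sets)** *Suppose that $K$ is not hyperbolic, and fix $\varepsilon\in(0,\frac12)$. No tail condition is needed.*

(a) *We have $\Delta(\varepsilon)\ge2$, even if only midpoints of two feasible decisions are considered.*

(b) *For each $\varepsilon'\in(0,\varepsilon)$, some instance of (2) with one variable and one constraint has a local minimizer that is strictly worse than a point with violation probability below $\varepsilon'$.*

(c) *Fix $c\in[1,2)$. Given a rational polytope $Z$ and rational affine maps $x_i$, it is NP-hard to distinguish instances of (2) that are feasible at level $\varepsilon$ from those that are infeasible at level $c\varepsilon$.*

*Proof* By Proposition 3.1(ii), Proposition 2.1 applies with $n=2$. Take for $e_1=-e_2$ the first basis vector. The two events are disjoint, so any $\pi<\varepsilon_1+\varepsilon_2$ is allowed. Put $x(t)=(1-t)x_1+tx_2$. The choice $\varepsilon_1=\varepsilon_2=\varepsilon$ gives (a).

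For (b), take $\varepsilon_1=\pi=\varepsilon$ and $\varepsilon_2=\varepsilon'$, and maximize $t\in[0,1]$ subject to $V(x(t))\le\varepsilon$. The feasible set is closed, contains 0 and 1, and misses $\frac12$. Its largest point below $\frac12$ is a local solution, and $t=1$ is strictly better.

For (c), take $\varepsilon_1=\varepsilon_2=\varepsilon$, $\pi=c\varepsilon$ and $\lambda_0=\frac14$. The data $\rho_j,\sqrt\delta,y_j$ in Proposition 2.1 can be chosen rational, since rational points are dense in $K$. The resulting map $x(\cdot)$ is fixed once and for all.

Given a 3-SAT formula, associate $z_i$ and $1-z_i$ with the $i$th variable and its negation. Let $Z$ consist of the $z\in[0,1]^N$ for which the literals of each clause sum to at least 1, and use the constraint maps $z\mapsto x(z_i)$. A satisfying assignment is feasible at level $\varepsilon$.

Conversely, feasibility at level $c\varepsilon$ forces $z_i\notin[\frac14,\frac34]$. Each clause has a literal of value at least $\frac13$, hence above $\frac34$. So rounding satisfies the formula. □

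Some decision has $V(x)=\varepsilon$, as one sees by scaling a suitable $A$ in (3). Hence $\Delta(\varepsilon)\ge1$, and the two theorems give the announced characterization.

**Corollary 4.2 (Dichotomy)** *For light-tailed $\xi$, the following are equivalent:*

1. *$K$ is hyperbolic;*
2. *$\Delta(\varepsilon)\to1$ as $\varepsilon\to0$;*
3. *$\Delta(\varepsilon)<2$ for some $\varepsilon\in(0,\frac12)$;*
4. *for every $\gamma\in(0,1)$ and all small $\varepsilon$, conclusion (c) of Theorem 4.1 holds for every instance of (2).*

We now bound the loss for an arbitrary safe set. Here the threshold is explicit.

**Theorem 4.3 (Dimension and barrier bounds)** *Assume $(R_1)$, or assume that $\xi$ is Gaussian and $1-\varepsilon\ge\Phi(\sqrt{\min(k,m)+1})$. Then:*

(a) *$\Delta(\varepsilon)\le k+1$, and $\Delta(\varepsilon)\le k$ if $K$ is a cone.*

(b) *$\Delta(\varepsilon)\le\vartheta$ if $K$ is an affine preimage of a closed pointed cone that admits a logarithmically homogeneous self-concordant barrier with parameter $\vartheta$.*

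*Proof* Let $x=\sum_j\lambda_jx_j$ be a convex combination of points of $M_\varepsilon$. In the Gaussian case, replace each $A_j$ by $A_j\Pi$, with $\Pi$ as in Corollary 4.1. This preserves $x$ and reduces the statement to $(R_1)$. Affine preimages cannot increase $\Delta$, so in (b) we may take $K$ to be the cone itself. By Lemma 2.3(i), we may assume all centers interior.

Let $S=S_b$ in general. When $K$ is a cone, let $S$ be the set of linear elements of $S_b$. If $\kappa(x,v)>0$, a maximizer $\ell$ in (3) vanishes at a point of $K$, and so belongs to $S$ in both cases. The weights $\lambda_j\ell(b_j)$ sum to 1, and

$$\kappa(x,v)=\sum_j\lambda_j\ell(b_j)\Big(1-\frac{\ell(X_j(v))}{\ell(b_j)}\Big)\le\sum_j\lambda_j\ell(b_j)\,\kappa(x_j,v).$$

Apply the nondecreasing convex function $G$ and integrate:

$$V(x)\le\varepsilon\sum_j\lambda_jW_j,\qquad W_j:=\max_{\ell\in S}\ell(b_j).\tag{10}$$

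A nonnegative affine function on a compact convex set of dimension $n$ is at most $n+1$ times its value at the centroid (the Minkowski–Radon inequality [3]). Applying this to $\ell\mapsto\ell(b_j)$ gives $\sum_j\lambda_jW_j\le\dim S+1$, which proves (a).

For (b), let $F$ be the barrier and $\|\cdot\|_b$ its Hessian norm at $b$. We use three facts from [17, Chapter 2]:

- the unit ball of $\|\cdot\|_b$ centered at $b$ lies in $K$;
- $\|y\|_b\le-F'(b)y$ for $y\in K$;
- $-F'(b)b=\vartheta$.

The first two give $W_j\le\|b_j\|_b\le-F'(b)b_j$. The third then gives $\sum_j\lambda_jW_j\le\vartheta$. □

The last step is the one behind Nesterov's lower bound on barrier parameters [16, Section 4.3]. When all centers coincide, $W_j=1$, and (10) returns the fixed-center convexity of [22].

## 5 Illustrative examples

Convex bodies are hyperbolic if their boundary is real-analytic [1], or $C^2$ with positive curvature [11]. We examine two further families that are common in optimization.

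### 5.1 Convex polynomial constraints

**Proposition 5.1** *Let $K=\{y:f(y)\le0\}$, where $f$ is a convex polynomial of degree at most $D$. Then $K$ is $H$-hyperbolic with $H$ depending only on $D$. The constants of Theorem 4.1 and Corollary 4.1 therefore depend only on $D$.*

*Proof* Otherwise the proof of Proposition 3.1(ii) gives polynomials $f_n$ of this kind whose sets have $\delta_n$-corners with $\delta_n\to0$. Let $T_n$ be the maps in (6). The convex polynomials $f_n\circ T_n$ have two variables and are nonzero for large $n$. After normalization, a subsequence converges to a nonzero convex polynomial $g$.

By (6), $g\le0$ on the quadrant and $g\ge0$ outside it. So $g$ vanishes on both half-axes, hence on both axes. Convexity gives $g\le0$ everywhere. Then $g$ vanishes outside the quadrant, so $g=0$, a contradiction. □

*Example 5.1 (Power flow)* Lubin, Bienstock and Vielma [14] introduced the constraint

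$$\mathbb P\big[(a_1^{\mathsf T}\xi+b_1)^2+(a_2^{\mathsf T}\xi+b_2)^2\le b_3\big]\ge1-\varepsilon,$$

with $\xi$ Gaussian and all coefficients as decisions. The case of centered noise with $b_1=b_2=0$ and $b_3$ fixed is treated in [22].

The full constraint corresponds to $K=\{y_1^2+y_2^2\le y_3\}$. So conclusions (a)–(c) of Theorem 4.1 hold for small $\varepsilon$ with $\gamma=O((\log1/\varepsilon)^{-a})$. The constants are absolute, whatever the number of noise sources. Since $K$ is an affine preimage of a second-order cone, Theorem 4.3 also gives $\Delta(\varepsilon)\le2$ as soon as $1-\varepsilon\ge\Phi(2)\approx0.977$. □

### 5.2 Conic constraints

**Proposition 5.2** *For light-tailed $\xi$,*

$$\lim_{\varepsilon\to0}\Delta(\varepsilon)=\begin{cases}k&\text{if $K$ is a pointed polyhedral cone in }\mathbb R^k,\\2&\text{if $K$ is a second-order cone},\\n&\text{if $K$ is the cone of $n\times n$ positive semidefinite matrices.}\end{cases}$$

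*Proof* The upper bounds follow from Theorem 4.3. In the last two cases we use the barriers $-\log(y_k^2-\sum_{i<k}y_i^2)$ and $-\log\det$.

Write $n$ for the claimed value in each case. We exhibit $\delta$-corners of order $n$ for every $\delta$, with $y_0=0$.

- For the semidefinite cone, take the diagonal matrix units and the diagonal entries.
- For the second-order cone, take the points $(\pm1,0,\dots,0,1)/2$ and the functions $y\mapsto y_k\pm y_1$.
- For a polyhedral cone, take a complete flag of faces $\{0\}=F_0\subset\dots\subset F_k=K$. Choose linear $\ell_i\in K^+$ exposing $F_{i-1}$, and $y_i\in F_i$ with $\ell_i(y_i)=1$. Then $\ell_i(y_j)=0$ for $j<i$. The points $s^jy_j$ and functions $s^{-i}\ell_i$ form an $O(s)$-corner as $s\to0$.

Now take distinct unit vectors $e_1,\dots,e_n$, and $c\in(0,1)$ with $\|e_i+e_j\|\le2c$ for $i\ne j$. Under $(R_\nu)$, inequality (4) gives

$$\mathbb P[e_i^{\mathsf T}\xi>r_\varepsilon,\ e_j^{\mathsf T}\xi>r_\varepsilon]\le\Psi(r_\varepsilon/c)=\int G(cv_1)\,d\mu_\zeta(v)\le c^\nu\varepsilon.$$

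Proposition 2.1 and Bonferroni's inequality yield $\Delta(\varepsilon)\ge n-n^2c^\nu$. As $\varepsilon\to0$, we may let $\nu\to\infty$. □

## 6 Conclusions

Under light-tailed elliptical noise, asymptotic convexity of (1) jointly in the center and the matrix is equivalent to Gromov hyperbolicity of the safe set. One convex polynomial inequality, of any degree, falls on the favorable side. Two nonparallel linear inequalities do not. For second-order and semidefinite cones, the limiting loss equals the parameter of the standard barrier.

Two quantitative questions remain. The first is to obtain explicit values of $C$ and $a$ for sets such as Euclidean balls. The second concerns the dimension. Corollary 4.1 requires $\log(1/\varepsilon)$ to exceed a multiple of $\min(k,m)$, and we do not know whether this is necessary for hyperbolic sets.

## References

1. Benoist, Y.: Convexes hyperboliques et fonctions quasisymétriques. Publ. Math. IHÉS **97**, 181–237 (2003)
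2. Blanchet, J., Jorritsma, J., Zwart, B.: Optimization under rare events: scaling laws for linear chance-constrained programs. arXiv:2407.11825 (2024)
3. Bonnesen, T., Fenchel, W.: Theorie der konvexen Körper. Springer (1934)
4. Bridson, M.R., Haefliger, A.: Metric Spaces of Non-Positive Curvature. Springer (1999)
5. Bremer, I., Henrion, R., Möller, A.: Probabilistic constraints via SQP solver: application to a renewable energy management problem. Comput. Manag. Sci. **12**, 435–459 (2015)
6. Choi, J., Deo, A., Lagoa, C., Subramanyam, A.: Decision scaling for rare chance-constrained programs. arXiv:2603.17344 (2026)
7. Deo, A., Murthy, K.: The scaling behaviors in achieving high reliability via chance-constrained optimization. arXiv:2504.07728 (2025)
8. Ehrhard, A.: Symétrisation dans l'espace de Gauss. Math. Scand. **53**, 281–301 (1983)
9. Henrion, R.: Structural properties of linear probabilistic constraints. Optimization **56**, 425–440 (2007)
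10. Henrion, R., Strugarek, C.: Convexity of chance constraints with independent random variables. Comput. Optim. Appl. **41**, 263–276 (2008)
11. Karlsson, A., Noskov, G.A.: The Hilbert metric and Gromov hyperbolicity. Enseign. Math. **48**, 73–89 (2002)
12. Kataoka, S.: A stochastic programming model. Econometrica **31**, 181–196 (1963)
13. Laguel, Y., van Ackooij, W., Malick, J., Ramalho, G.: On the convexity of level-sets of probability functions. arXiv:2102.04052 (2021)
14. Lubin, M., Bienstock, D., Vielma, J.P.: Two-sided linear chance constraints and extensions. arXiv:1507.01995 (2016)
15. Luedtke, J., Ahmed, S., Nemhauser, G.L.: An integer programming approach for linear programs with probabilistic constraints. Math. Program. **122**, 247–272 (2010)
16. Nesterov, Y.: Introductory Lectures on Convex Optimization. Kluwer (2004)
17. Nesterov, Y., Nemirovskii, A.: Interior-Point Polynomial Algorithms in Convex Programming. SIAM (1994)
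18. Prékopa, A.: Stochastic Programming. Kluwer (1995)
19. Rockafellar, R.T., Wets, R.J.-B.: Variational Analysis. Springer (1998)
20. Tong, S., Subramanyam, A., Rao, V.: Optimization under rare chance constraints. arXiv:2011.06052 (2020)
21. van Ackooij, W., Henrion, R.: Gradient formulae for nonlinear probabilistic constraints with Gaussian and Gaussian-like distributions. SIAM J. Optim. **24**, 1864–1889 (2014)
22. van Ackooij, W., Malick, J.: Eventual convexity of probability constraints with elliptical distributions. Math. Program. **175**, 1–27 (2019)
23. Zhang, H., Lisser, A.: Eventual convexity for separable chance constraints with skewed generalized hyperbolic random variables. arXiv:2609.15403 (2026)
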